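# DISJUNCTIVE PROGRAMS THAT CANNOT BE SPLIT INTO CONVEX CONSTRAINTS WITH FEWER VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We exhibit linear disjunctive programs, with components indexed by a square, whose convex hulls admit no short decomposition into smaller convex constraints. For each $n=5,8,11,\dots$ there is such a hull in $\mathbf R^n$ that needs at least $\varepsilon^{-\gamma}$ constraints for a description with small error $\varepsilon$, if each constraint involves at most $n-1$ linear forms. The constraints may be arbitrary convex sets, and auxiliary variables are free. The exponent $\gamma>0$ depends on the hull and is not computed. The same holds for the positive semidefinite matrices of trace one and any fixed order $q\ge3$. In particular, the logarithmic approximation of Ben-Tal and Nemirovski, which passes from order $2$ to order $1$, has no analog passing from order $q\ge3$ to order $q-1$. Similar bounds are proved for dual problems and penalty functions assembled from convex functions of $n-2$ variables.

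**Keywords:** Disjunctive programming, extended formulations, semidefinite cone, duality, penalty functions.

## 1. INTRODUCTION

We first fix the objects of study. Let $M_a=\{x\ge0\mid A_ax\le b_a\}$, $a\in\Omega$, be polyhedra in $\mathbf R^n$ with bounded union. The optimal value of the linear disjunctive problem,

$$g(c)=\sup\Big\{(c,x)\ \Big|\ x\in\bigcup_{a\in\Omega}M_a\Big\},\tag{1.1}$$

is the support function of the closed convex hull $K$ of this union.

For finite $\Omega$, Balas [3] describes $K$ by linear inequalities with auxiliary variables. For infinite $\Omega$, Eremin [9] replaces (1.1) by a convex dual problem and by a penalized problem, both with one multiplier vector for every $a$. We ask whether a short finite list of small convex pieces can do the same work for all $c$ at once.

**Definition 1.1.** A *formulation* of width $k$ and length $r$ is a set

$$Q=\{x\mid \exists z:\ T_0(x,z)=0,\ \ T_b(x,z)\in C_b,\ b=1,\dots,r\},\tag{1.2}$$

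where the maps $T_b$ are affine and $C_1,\dots,C_r\subset\mathbf R^k$ are convex. It is *$\varepsilon$-accurate* for $K$ if $K\subset Q$ and every point of $Q$ is within Euclidean distance $\varepsilon$ of $K$.

The numbers of auxiliary variables and of equations are unrestricted. The sets $C_b$ may depend on $\varepsilon$ and need not be closed or semialgebraic.

We consider three kinds of convex bodies.

* **(a)** The hull of the points $v(u,t)=(u,\dots,u^{2D},\ t,tu,\dots,tu^D,\ t^2)$, $(u,t)\in[0,1]^2$, where $D\ge1$. Here $n=3D+2$.
* **(b)** The hull of the vectors $v(u,t)$ of all monomials of degrees $1$ to $4$, $(u,t)\in[0,1]^2$. Here $n=14$.
* **(c)** The real symmetric positive semidefinite matrices of order $q\ge3$ and trace one, regarded as a body in $\mathbf R^n$ with $n=q(q+1)/2-1$.

Cases (a) and (b) are instances of (1.1) with $\Omega=[0,1]^2$ and $M_a=\{v(a)\}$. Body (c) is the hull of the rank-one orthogonal projections.

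**Theorem 1.1.** *Let $K\subset\mathbf R^n$ be one of the bodies (a), (b), (c). There are $\gamma,\varepsilon_0>0$, depending only on $K$, such that for $0<\varepsilon<\varepsilon_0$ every $\varepsilon$-accurate formulation of width $n-1$ has length at least $\varepsilon^{-\gamma}$. In particular, $K$ has no exact finite formulation of width $n-1$.*

**Remark 1.1.** The theorem is sharp in the following respects.

* With width $n$, the single constraint $x\in K$ suffices.
* Discretizing the parameters gives width $1$ and length polynomial in $1/\varepsilon$.
* For $q=2$, body (c) is a disk, and $O(\log(1/\varepsilon))$ linear inequalities suffice [4].
* If $v$ is polynomial in one parameter from $[0,1]$, a power of $\log(1/\varepsilon)$ linear inequalities suffices. This follows from the formulations of cyclic polytopes in [6].

The theorem concerns the listed bodies, not every two-parameter disjunction. Its proof gives no numerical value of $\gamma$.

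**Remark 1.2.** The closest earlier results concern exact formulations. Fawzi [10] proved that the semidefinite cone of order $3$ has no second-order cone representation. Averkov [2] proved that order $q$ cannot be represented by finitely many blocks of order $q-1$. Saunderson [15] extended this obstruction to cones with short chains of faces. Theorem 1.1 makes the hierarchy of block sizes quantitative. It also covers *all* convex sets of smaller dimension, whose chains of faces can be much longer than $q$. The approximation bounds of [7, 11] concern polyhedral formulations in growing dimension, whereas here the body is fixed.

The paper contains:

1. a rank theorem for nonnegative decompositions of a squared residual (Sections 2 and 3);
2. its application to formulations and dual problems (Section 4);
3. its application to penalty functions (Section 5).

## 2. DECOMPOSITIONS OF A SQUARED RESIDUAL

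Let $d\ge2$ and $\Omega=[0,1]^d$. Write $a=(u,t)$ with $u\in[0,1]^{d-1}$. Let $U$ be one of the following spaces of functions of $u$:

* **(I)** the polynomials of degree at most $D$, where $d=2$ and $D\ge1$;
* **(II)** the affine functions.

Give $U$ the Euclidean norm of the coefficients. Fix a ball $\mathcal B\subset U$ around the constant $1/2$, so small that $1/4\le p(u)\le3/4$ for $p\in\mathcal B$ and $u\in[0,1]^{d-1}$. Put

$$m(a,p)=t-p(u),\qquad N=1+\sum_{i=1}^{\dim U}\big(\min\{i,d\}+1\big).$$

Thus $N=3D+3$ in case (I), and $N=(d+1)(d+2)/2$ in case (II).

A function on $\Omega\times\mathcal B$ has *rank at most $k$* if it equals $(X(a),Y(p))$ for bounded Borel maps $X,Y$ into $\mathbf R^k$. Expanding the square shows that $m^2$ has rank at most $N$.

**Theorem 2.1.** *There are $\gamma,\varepsilon_0>0$, depending only on $U$, with the following property. If $0<\varepsilon<\varepsilon_0$, and nonnegative functions $f_1,\dots,f_r$ of rank at most $N-1$ satisfy*

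$$\Big|\sum_{b=1}^rf_b-m^2\Big|\le\varepsilon\quad\text{on }\Omega\times\mathcal B,\tag{2.1}$$

*then $r\ge\varepsilon^{-\gamma}$.*

This section prepares the tools, and Section 3 gives the proof. All sets and maps below are Borel, and "meas" is Lebesgue measure. The letters $C,C_0$ denote positive constants depending only on $U$; the value of $C$ may change.

For real $s$, let $\lambda_s$ be the image of $du\,dp$ under $(u,p)\mapsto((u,p(u)+s),p)$. It is carried by the pairs with $m=s$.

**Lemma 2.2.** *For $A\subset\Omega$ and $B\subset\mathcal B$,*
$$|\lambda_s(A\times B)-\lambda_0(A\times B)|\le C|s|^{1/2}.$$

**Proof:** Write $p=p_0+p_1u_1+\tilde p(u)$, where $\tilde p$ contains the other monomials. Fix $\tilde p$ and $u_2,\dots,u_{d-1}$. Put $\alpha(u_1,t)=1_A(u,t+\tilde p(u))$ and $\beta(p_0,p_1)=1_B(p)$. Taking Fourier transforms in $t$ and $p_0$ turns $\int\alpha(u_1,p_0+p_1u_1+s)\,\beta(p_0,p_1)$ into

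$$\int e^{2\pi i\xi s}\left[\iint\hat\alpha(u_1,\xi)\,\overline{\hat\beta(\xi,p_1)}\,e^{2\pi i\xi p_1u_1}\,du_1\,dp_1\right]d\xi .$$

By Plancherel's theorem in $u_1$, the bracket has modulus at most $|\xi|^{-1/2}\|\hat\alpha(\cdot,\xi)\|_2\|\hat\beta(\xi,\cdot)\|_2$. Also $|e^{2\pi i\xi s}-1|\le C|\xi s|^{1/2}$. So the integrals for $s$ and for $0$ differ by at most $C|s|^{1/2}\|\alpha\|_2\|\beta\|_2\le C|s|^{1/2}$. Integrate over the fixed variables. ❑

**Asymptotic conventions.** Suppose that Theorem 2.1 is false, and put $k=N-1$. There is then a sequence of decompositions (2.1), indexed by $\nu$, with $\varepsilon<1/\nu$ and $r<\varepsilon^{-1/\nu}$. Until the end of Section 3 all objects depend on $\nu$.

Fix a free ultrafilter on the indices. Every assertion is meant for a set of indices belonging to it. In particular, bounded integers may be treated as constants.

A number $\eta\ge0$ is *small* if $\eta\le\varepsilon^\beta$ for some fixed $\beta>0$. Otherwise it is *substantial*, and then $\eta>\varepsilon^\beta$ for every fixed $\beta>0$. We write $\alpha\lesssim\alpha'$ if $\theta\alpha\le\alpha'$ for some substantial $\theta$. Products of substantial numbers are substantial, and a small number divided by a substantial one is small. We have $r\lesssim1$ and $\log(1/\varepsilon)\lesssim1$.

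A set is *large* if its measure is substantial, and *negligible* if its measure is small. Bounds on functions are always uniform on their domains.

We use three standard facts.

**(F1)** A nonnegative function on a large set is, on some large subset, either small or substantial. Indeed, split its range into $[0,\varepsilon]$, $(1,\infty)$ and $O(\log(1/\varepsilon))$ dyadic intervals.

**(F2)** Let $J\ne0$ be a polynomial of bounded degree on a fixed cube, with coefficient norm $\|J\|$. Then $\operatorname{meas}\{|J|\le\theta\|J\|\}\le C\theta^{1/C}$. This is the Remez inequality [8].

**(F3)** For a subset $Z$ of the unit ball, let $V_l(Z)$ be the supremum of the volumes of parallelepipeds spanned by $l$ vectors of $Z$. Then $V_{l+1}\le V_l$. If $l$ vectors of $Z$ span volume at least $V_l/2>0$, every vector of $Z$ is within $2V_{l+1}/V_l$ of their linear span.

**Definition 2.1.** A map $\tau$ from a measure space $(A,\mu)$ to the unit ball of $\mathbf R^l$ is *spread* if, for every small $\eta$, the number
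$$\sup_{|\xi|=1}\mu\{a\mid|(\tau(a),\xi)|\le\eta\}$$
is small. The case $l=0$ is allowed.

Restrictions of spread maps are spread. If $\tau$ is spread and $\mu(A)\lesssim1$, then for every small $\eta$,

$$\mu^l\{(a_1,\dots,a_l)\mid|\det(\tau(a_1),\dots,\tau(a_l))|\le\eta\}\ \text{ is small}.\tag{2.2}$$

Indeed, one of the vectors is then within $\eta^{1/l}$ of the span of its predecessors, and Fubini's theorem applies.

In the next two lemmas, $\mu$ and $\mu'$ are measures of total mass $\lesssim1$ on sets $A$ and $B$. The measure $\lambda$ on $A\times B$ has marginals with densities $\lesssim1$ relative to $\mu$ and $\mu'$. The set $\mathcal F\subset A\times B$ is $\lambda$-large.

**Lemma 2.3.** *Let $X$ map $A$ to the unit ball of a space of dimension at most $k$. There are a large $A'\subset A$, a spread map $\tau$ on $A'$ of no greater dimension, and a matrix $M$ such that $|X-M\tau|\le\varepsilon$ on $A'$. Moreover, $\mathcal F\cap(A''\times B)$ is large for every large $A''\subset A'$.*

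**Proof:** 1) Let $A^+$ be the set where the first marginal of $\lambda|_{\mathcal F}$ has density at least $\lambda(\mathcal F)/(2\mu(A))$. It carries at least half of this marginal, so it is large. Every large subset of $A^+$ has the last property in the statement.

2) Consider pairs $(S,H)$, where $S\subset A^+$ is large and the symmetric matrix $H$ satisfies

$$H\succeq\varepsilon^4I,\qquad H\succeq X(a)X(a)^T\quad(a\in S).$$

Call the ultrafilter limit of $\log\det H/\log\varepsilon$ the exponent of the pair. It is at most $4k$, and it is $0$ for $(A^+,I)$.

The supremum $\beta$ of the exponents is attained. To see this, take pairs $(S_j,H_j)$ of exponent greater than $\beta-1/j$. At the index $\nu$, use the largest $j\le\nu$ for which $\mu(S_j)\ge\varepsilon^{1/j}$ and $\det H_j\le\varepsilon^{\beta-1/j}$. This $j$ tends to infinity along the ultrafilter, so the resulting pair $(A',H)$ is admissible and has exponent $\beta$.

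3) Let $\tau$ consist of the coordinates of $H^{-1/2}X$ along the eigenvectors of $H$ with eigenvalues greater than $\varepsilon^2$. Let $M$ be the corresponding restriction of $H^{1/2}$. Then $|\tau|\le1$ and $|X-M\tau|\le\varepsilon$.

Suppose that $\tau$ is not spread. Then there are a small $\eta\ge\varepsilon$, a unit vector $\xi$ in the span of those eigenvectors, and a large $S\subset A'$ on which $|(H^{-1/2}X,\xi)|\le\eta$. Every matrix $0\preceq Z\preceq I$ with $(Z\xi,\xi)\le\eta^2$ satisfies

$$Z\preceq G:=2(\eta^2\xi\xi^T+I-\xi\xi^T).$$

This applies to $\varepsilon^4H^{-1}$, and to $H^{-1/2}XX^TH^{-1/2}$ on $S$. Hence $(S,H^{1/2}GH^{1/2})$ is admissible. Since $\det G\le2^k\eta^2$, its exponent exceeds $\beta$, a contradiction. ❑

**Lemma 2.4.** *Let $X,Y$ map $A,B$ to the unit ball of a space of dimension at most $k$. There are large sets $A'\subset A$, $B'\subset B$, a number $s\ge0$, and maps $X',Y'$ on $A',B'$ into the unit ball of some $\mathbf R^l$, $l\le k$, such that:*

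* *$\mathcal F\cap(A'\times B')$ is large;*
* *$X'$ is spread, and $|Y'|\gtrsim1$ if $s>0$;*
* *$|(X,Y)-s(X',Y')|\le3\varepsilon$ on $A'\times B'$.*

**Proof:** Apply Lemma 2.3 to $X$, and restrict $\mathcal F$ accordingly. Then apply it to $Y$, with the roles of the two spaces exchanged. The approximations $M\tau$ and $M'\tau'$ satisfy $|(X,Y)-(M\tau,M'\tau')|\le3\varepsilon$.

Put $s=\|M^TM'\|$, $X'=\tau$ and $Y'=M^TM'\tau'/s$, with $Y'=0$ if $s=0$. If $s>0$, then $|Y'|\ge|(\tau',\xi)|$ for a leading right singular vector $\xi$. Since $\tau'$ is spread, (F1) gives a large subset on which $|Y'|\gtrsim1$. By the last assertion of Lemma 2.3, the restriction of $\mathcal F$ remains large. ❑

## 3. THE RANK COUNT

For the function $m^2$, forcing the graph of $p$ through one more point annihilates a value and up to $d$ derivatives. This accounts for the terms in $N$. We show that some summand of (2.1) must undergo the same losses of dimension, although it has no derivatives.

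Let $A\subset\Omega$ be large, and let $X$ be a spread map on $A$ of dimension at most $k$.

**Definition 3.1.** A *system of level $i$ and rank $w$* for $(A,X)$ consists of:

* an affine subspace $P\subset U$ of dimension $i$;
* a set $B\subset P\cap\mathcal B$, large for Lebesgue measure on $P$ (nonempty if $i=0$);
* a linear subspace $W$ of dimension $w$, and a map $Y:B\to W$ with $1\lesssim|Y|\le1$.

The following conditions must hold uniformly in $p\in B$.

**(S1)** $\operatorname{meas}\{u\mid(u,p(u))\in A\}\gtrsim1$.

**(S2)** $(X(a),Y(p))\ge-\eta$ for all $a\in A$, with some small $\eta$.

**(S3)** There is a small $\rho_*>0$ such that, for every small $\rho\ge\rho_*$, some small $\eta$ satisfies
$$\operatorname{meas}\{a\in A\mid|m(a,p)|\le\rho,\ (X(a),Y(p))>\eta\}\le\eta\rho.$$

Conditions (S1)–(S3) survive restriction to a subset of $B$ and small changes of $Y$.

**Lemma 3.1.** *For some $(A,X)$ there is a system of level $\dim U$ and rank at most $k$.*

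**Proof:** 1) Put $s_0=\varepsilon^{1/4}$. Where $m=s_0$, we have $\sum f_b\ge\varepsilon^{1/2}-\varepsilon$. Since $r\lesssim1$, one summand $f$ satisfies $f\gtrsim\varepsilon^{1/2}$ on a $\lambda_{s_0}$-large set $\mathcal F$.

Among the values of the first factor of $f$, choose a basis of their span whose volume is at least half the supremum. By Cramer's rule, the coordinates of this factor in that basis have modulus at most $2$. The dual coordinates of the second factor are values of $f$, and so are at most $2$. Hence $f/(4k)$ has factors in the unit ball.

The marginals of $\lambda_{s_0}$ have bounded densities, because $U$ contains the constants. Apply Lemma 2.4 to these factors, and call the resulting objects $A,B',s,X,Y$. Evaluation at a point of $\mathcal F\cap(A\times B')$ gives $s\gtrsim\varepsilon^{1/2}$. Since $f\ge0$ everywhere and $f\le\varepsilon$ where $m=0$, we have on $A\times B'$

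$$(X,Y)\ge-\varepsilon^{1/3},\qquad (X,Y)\le\varepsilon^{1/3}\ \text{ if }m=0.\tag{3.1}$$

This gives (S2). By Lemma 2.2, $\lambda_0(A\times B')\gtrsim1$. So (S1) holds on a large set $B''\subset B'$.

2) Let $\rho\in[\varepsilon,1]$ be a power of $2$, and put $\theta=\rho^{1/(8k)}$. Partition each of $A$ and $B''$ into at most $C\theta^{-k}$ classes, on which the values of $X$, respectively $Y$, have diameter at most $\theta$.

If $(X,Y)>3\theta$ somewhere on a product of two classes, then $(X,Y)>\theta$ on all of it. By (3.1), this product has $\lambda_0$-measure zero. Applying Lemma 2.2 and integrating over the shifts in $[-\rho,\rho]$, we get

$$\operatorname{meas}\{(a,p)\in A\times B''\mid|m|\le\rho,\ (X,Y)>3\theta\}\le C\theta^{-2k}\rho^{3/2}=C\rho^{5/4}.$$

The points $p$ whose section of this set has measure above $\rho^{9/8}$ form a set of measure at most $C\rho^{1/8}$. Remove them for all such $\rho\le\bar\rho$. The total removed measure is at most $C\bar\rho^{1/8}$, which is less than half of $\operatorname{meas}B''$ for a suitable substantial $\bar\rho$. Every small number is below $\bar\rho/2$. So the remaining set satisfies (S3) with $\rho_*=\varepsilon$. ❑

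The pair $(A,X)$ is fixed from now on. Given $P$, let $U'$ be its direction space and let $e_u$ be the functional $p\mapsto p(u)$ on $U'$. A *$\rho$-cube* is a cell of the dyadic grid of side $\rho$ in fixed orthonormal coordinates on $P$. Choose $C_0$ so that any $p,p'$ in one $\rho$-cube differ by at most $C_0\rho$ on $[0,1]^{d-1}$, with $C_0\ge1$.

The next lemma makes $Y$ nearly constant on cubes, by taking nonnegative combinations of its values.

**Lemma 3.2.** *Any system of level $i\ge1$ can be replaced by a system with the same $P$ and $W$ for which there are small positive $\delta,\eta,\omega$, with $\eta\ge\varepsilon$, such that:*

1. *(S2) holds with $\eta$, and the following set is large:*
$$\mathcal F=\{(u,p)\mid p\in B,\ a=(u,p(u))\in A,\ (X(a),Y(p))\le\eta\};$$
2. *$|Y(p)-Y(p')|\le\omega$ whenever $p,p'\in B$ lie in one $\delta$-cube;*
3. *$\delta^{-d}\sup_{|\xi|=1}\operatorname{meas}\{a\in A\mid|(X(a),\xi)|\le\sqrt\eta\}$ is small.*

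**Proof:** 1) *Choice of scales.* We choose small dyadic numbers $\rho_*\le\rho_1\le\dots\le\rho_{k+1}$ successively. Given $\rho_b$, take a small $\eta_b\ge\varepsilon$ that serves in (S2), and in (S3) for the width $C_0\rho_b$. Since $X$ is spread,
$$\kappa_b=\sup_{|\xi|=1}\operatorname{meas}\{a\in A\mid|(X,\xi)|\le\sqrt{\eta_b}\}$$
is small. Choose $\rho_{b+1}\ge\rho_b$ with $\rho_{b+1}^{2d}\ge\kappa_b$.

For $p\in B$, consider the numbers $V_l(Y(B\cap R))$, where $R$ is the $\rho_b$-cube containing $p$ and $l,b\le k+1$. By (F1), each of these finitely many functions of $p$ is small or substantial on a common large set $B_0\subset B$.

Let $l_b$ be the largest $l$ giving a substantial value at the scale $\rho_b$. Then $1\le l_1\le\dots\le l_{k+1}\le k$. So $l_b=l_{b+1}=:l$ for some $b$. Put $\rho=\rho_b$, $\delta=\rho_{b+1}$ and $\eta=\eta_b$. Assertion 3 holds.

2) *The new map.* Let $Q$ be a $\delta$-cube meeting $B_0$. By (F3), $Y(B\cap Q)$ is within $\omega/2$ of an $l$-dimensional subspace $L_Q$, where $\omega$ is small and independent of $Q$.

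In each $\rho$-cube $R\subset Q$ meeting $B_0$, choose $p_1,\dots,p_l\in B\cap R$ whose images span a substantial volume. Put

$$\Pi_R=\Big\{\sum_{b=1}^l\alpha_bY(p_b)\ \Big|\ \frac1{2k}\le\alpha_b\le\frac1k\Big\}.$$

The orthogonal projection of $\Pi_R$ to $L_Q$ lies in the unit ball and has substantial $l$-dimensional volume. By Fubini's theorem, some $z_Q\in L_Q$ belongs to these projections for cubes $R$ carrying a substantial fraction of the measure of $B_0\cap Q$.

Let $B_1$ be the union of the corresponding sets $B_0\cap R$, over all $Q$. It is large. On $B_1\cap R$, let $Y_1$ be the point of $\Pi_R$ that projects to $z_Q$. Then $|Y_1-z_Q|\le\omega/2$, which gives assertion 2.

The volume bound gives $|Y_1|\gtrsim1$. Since $\sum\alpha_b\le1$, we have $|Y_1|\le1$, and (S2) holds with $\eta$. Condition (S1) is inherited. Condition (S3) holds for widths $\rho'\ge\rho$, because the strip $|m(\cdot,p)|\le\rho'$ lies in each strip $|m(\cdot,p_b)|\le(1+C_0)\rho'$.

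3) *The set $\mathcal F$.* Suppose that $p\in B_1\cap R$, $a=(u,p(u))\in A$ and $(X(a),Y_1(p))>\eta$. Then $a$ lies in the exceptional set of (S3), at width $C_0\rho$, for one of $p_1,\dots,p_l$. The union of these sets has measure at most $C\eta\rho$.

If $\|e_u\|\ge\sqrt\eta$, the image of $dp|_R$ under $p\mapsto p(u)$ has density at most $C\rho^{i-1}/\sqrt\eta$. So these pairs $(u,p)$ have measure at most $C\rho^i\sqrt\eta$ for each $R$, and at most $C\sqrt\eta$ in total. The set where $\|e_u\|<\sqrt\eta$ is negligible, by (F2) applied to a unit vector of $U'$. Together with (S1), this proves assertion 1. ❑

**Lemma 3.3.** *A system of level $i\ge1$ and rank $w$ gives a system of level $i-1$ and rank at most $w-\min\{i,d\}-1$.*

**Proof:** Use the system of Lemma 3.2, and put $j=\min\{i,d\}$.

1) *Independence of nearby points.* For $1\le l\le j$, define

$$J_l(u_0,v_1,\dots,v_l)=\delta^{-2(l-1)}\det\operatorname{Gram}(e_{u_0+\delta v_1},\dots,e_{u_0+\delta v_l}).$$

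Subtracting the first functional from the others shows that $J_l$ is a polynomial in $u_0,v_1,\dots,v_l,\delta$, with bounded degree and coefficients. At $\delta=0$ it is the Gram determinant of the functionals $p(u_0)$ and $(\nabla p(u_0),v_b-v_1)$, $2\le b\le l$.

This last polynomial is not zero. In case (I), we have $l\le2$, and two independent polynomials have a nonzero Wronskian. In case (II), choose $u_0$ with $e_{u_0}\ne0$; this functional and the directional derivatives span the dual of $U'$.

The subspaces $U'$ of a given dimension form a compact set. Since $\delta$ is small, $J_l$ has coefficient norm at least $1/C$ as a polynomial in $(u_0,v_1,\dots,v_l)$. Apply (F2) to its coefficients as a polynomial in the $v_b$. Outside a set of $u_0\in[-1,1]^{d-1}$ of measure $C\theta^{1/C}$, we obtain

$$\|J_l(u_0,\cdot)\|\ge\theta,\qquad l=1,\dots,j.\tag{3.2}$$

2) *Localization.* For $v\in[0,1]^{d-1}$, consider the measure of $\{(v,p)\mid(u_0+\delta v,p)\in\mathcal F\}$. It is bounded, and its integral over $u_0$ is $\operatorname{meas}\mathcal F\gtrsim1$. So we can fix $u_0$ for which this measure is substantial and (3.2) holds with a substantial $\theta$. The case $l=1$ gives $\|e_{u_0+\delta v}\|\gtrsim1$ for all $v$.

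The set $P\cap\mathcal B$ is covered by $C/\delta$ slabs

$$\Sigma=\{p\in P\cap\mathcal B\mid t_0\le p(u_0)<t_0+\delta\}.$$

Fix one that carries measure $\gtrsim\delta$ of these pairs $(v,p)$. Its thickness is $\lesssim\delta$. For $p\in\Sigma$, the point $a(v,p)=(u_0+\delta v,\ p(u_0+\delta v))$ lies in the box $(u_0+\delta[0,1]^{d-1})\times[t_0-C\delta,t_0+C\delta]$.

Introduce three measures:

* $\mu=\delta^{-d}da$ on this box;
* $\mu'=\delta^{-1}dp$ on $\Sigma$;
* $\lambda$, the image of $dv\,d\mu'$ under $(v,p)\mapsto(a(v,p),p)$.

Their masses are $\lesssim1$. We regard $\mathcal F$ as a set of pairs $(a,p)$ and keep its part in this box and slab. It is $\lambda$-large.

For fixed $v_1,\dots,v_l$, the image of $\mu'$ under $p\mapsto\big((p(u_0+\delta v_b)-t_0)/\delta\big)_{b\le l}$ has density at most

$$C\,J_l(u_0,v_1,\dots,v_l)^{-1/2}.\tag{3.3}$$

With $l=1$, this shows that Lemmas 2.3 and 2.4 apply to $\mu,\mu',\lambda$.

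Lemma 2.4 gives $A',B',s,X',Y'$. Take $p\in B'$. By assertion 3 of Lemma 3.2, some $a\in A'$ has $|(X(a),Y(p))|>\sqrt\eta\,|Y(p)|$. Therefore

$$s\gtrsim\sqrt\eta,\qquad|(X,Y)|\lesssim s\ \text{ on }A'\times B'.\tag{3.4}$$

3) *The new system.* Apply (F3) to $Y(B')$, with the largest index for which the volume is substantial. We get a subspace $L\subset W$ within a small distance of every vector of $Y(B')$. It has a basis of substantial volume taken from $Y(B')$.

By Fubini's theorem, some hyperplane $\{p\in P\mid p(u_0)=t\}$ meets $B'$ in a large set. Restrict $Y$ to this set and project it to $L$. The result is a system of level $i-1$ and rank $\dim L$.

Put $E=W\cap L^\perp$. It remains to prove that $\dim E\ge j+1$. Assume that $\dim E\le j$.

4) *Matching the $E$-components.* Let subscripts denote orthogonal projections. By (3.4) and the choice of the basis of $L$, we have $|X_L|\lesssim s$ on $A'$.

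Apply Lemma 2.3 to $X_E$. It gives $A''\subset A'$ and a spread map $\tau:A''\to\mathbf R^l$, $l\le j$, with $|X_E-M\tau|\le\varepsilon$. The set $\mathcal F''=\mathcal F\cap(A''\times B')$ is large. Put

$$I(p)=\{v\mid(a(v,p),p)\in\mathcal F''\}.$$

On a $\mu'$-large set $B_2$ we have $\operatorname{meas}I(p)\gtrsim1$. So the tuples $(p,v_1,\dots,v_l)$ with $p\in B_2$ and all $v_b\in I(p)$ form a large set.

We claim that $|\det(\tau(a(v_b,p)))_{b\le l}|$ is substantial on a large subset of these tuples. For $l=0$ the determinant is $1$. For $l\ge1$, fix any small threshold. By (2.2), the tuples of points with determinant below it have $\mu^l$-measure at most some small $\kappa>0$. The tuples with $J_l<\kappa$ are negligible, by (3.2) and (F2). By (3.3), the other tuples with determinant below the threshold have measure at most $C\sqrt\kappa$. The claim now follows from (F1).

Fix $v_1,\dots,v_l$ such that the section $B_3$ of this subset is $\mu'$-large. For $p\in B_3$, the points

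$$\int_{I(p)}\tau(a(v,p))\,dv+\sum_{b=1}^l\alpha_b\,\tau(a(v_b,p)),\qquad0\le\alpha_b\le1,$$

fill a parallelepiped of substantial volume inside a fixed ball. Hence some $\tau^*$ belongs to these parallelepipeds for all $p$ in a large set $B_4\subset B_3$. With the corresponding coefficients $\alpha_b(p)$, put

$$\bar X(p)=\int_{I(p)}X(a(v,p))\,dv,\qquad Z(p)=\bar X(p)+\sum_{b=1}^l\alpha_b(p)X(a(v_b,p)).$$

Then on $B_4$,

$$|Z_E-M\tau^*|\le C\varepsilon,\qquad|Z_L|\lesssim s,\qquad(Z(p),Y(p))\le C\eta.$$

5) *An upper bound.* The slab $\Sigma$ meets $\lesssim\delta^{1-i}$ of the $\delta$-cubes. So one of them, $Q$, has $\operatorname{meas}(B_4\cap Q)\gtrsim\delta^i$.

Let $p,p'\in B_4\cap Q$. Expanding the scalar product and using (S2), we get

$$\big(Z(p)-Z(p'),\ Y(p')-Y(p)\big)\ge(\bar X(p),Y(p'))-C\eta.$$

The second factor on the left lies in $W=L\oplus E$ and has norm at most $\omega$. So the left side is $\lesssim s\omega+\varepsilon$. Put $\sigma=\max\{\omega,\sqrt\eta\}^{1/2}$, which is small. By (3.4),

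$$(\bar X(p),Y(p'))\lesssim s\sigma^2.\tag{3.5}$$

6) *A lower bound.* Fix $p'\in B_4\cap Q$. Since $X'$ is spread and $|Y'(p')|\gtrsim1$, we have $|(X'(a),Y'(p'))|\ge\sigma$ outside a $\mu$-negligible subset of $A'$. At these points $|(X(a),Y(p'))|\ge s\sigma-3\varepsilon$. Because $s\sigma\gtrsim\eta^{3/4}$, condition (S2) forces

$$(X(a),Y(p'))\ge s\sigma/2.$$

Consider the measure $\delta^{-i}\,dv\,dp$ on the pairs with $p\in B_4\cap Q$ and $v\in I(p)$. Its mass is substantial and at most $1$. Its image under $a(v,p)$ has density $\lesssim1$ relative to $\mu$, because $Q$ has side $\delta$ and $\|e_{u_0+\delta v}\|\gtrsim1$. So the exceptional points carry small mass, and on them (S2) still holds. Integration gives

$$\delta^{-i}\int_{B_4\cap Q}(\bar X(p),Y(p'))\,dp\gtrsim s\sigma.$$

This contradicts (3.5). Hence $\dim E\ge j+1$. ❑

**Proof of Theorem 2.1:** Start with the system of Lemma 3.1, and apply Lemma 3.3 until the level is $0$. The last system has rank at least $1$, since $|Y|\gtrsim1$. Therefore

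$$k\ge1+\sum_{i=1}^{\dim U}(\min\{i,d\}+1)=N,$$

contrary to $k=N-1$. ❑

**Remark 3.1.** Several ingredients have known sources. Lemma 2.2 is the classical half-derivative smoothing of the Radon transform; a related discrepancy bound for points and half-planes appears in [13]. The calculus of large sets is an elementary form of coarse dimension [14]. Lemma 2.3 adapts the minimal ellipsoid argument. The dimension count is modeled on tangent-space counts for secant varieties [17] and on bounds for singular points of convex sets [1]. The number $N$ is the dimension of the space of quadratic forms on a variety of minimal degree; compare [5].

## 4. FORMULATIONS AND DUAL PROBLEMS

From here on, $K\subset\mathbf R^n$ is one of the bodies (a), (b), (c), and $g$ is its support function. Constants depend only on $K$. We attach a space $U$ to $K$ as follows:

* for (a), case (I);
* for (b), case (I) with $D=4$;
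* for (c), case (II) with $d=q-1$.

In each instance $N=n+1$.

**Lemma 4.1.** *For all sufficiently small $\varepsilon>0$ there are finitely-valued maps $\xi:\Omega\to K$ and $c:\mathcal B\to[-1,1]^n$ with the following property. If the function*

$$\Delta(a,p)=g(c(p))-(c(p),\xi(a))$$

*is within $C\varepsilon$ of a sum of at most $r+n+1$ nonnegative functions of rank at most $n$, then $r\ge\varepsilon^{-\gamma}$, where $\gamma>0$ depends only on $K$.*

**Proof:** Put $\rho=\varepsilon^{1/3}$. We construct points $\xi(a)\in K$, weights $0\le\chi(a)\le C\rho^{-2}$, and affine functions $\ell_p$ with bounded coefficients and $\min_K\ell_p=0$, such that

$$|\chi(a)\,\ell_p(\xi(a))-m(a,p)^2|\le C\rho.\tag{4.1}$$

For (a), take $\xi=v$ and $\chi=1$. The square $m^2$ is an affine function of $v(a)$.

For (c), put $y=(1,u,t)$, $\xi=yy^T/|y|^2$ and $\chi=|y|^2$. The square $m^2$ is a linear function of $yy^T$.

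For (b), put $\psi(u)=1/4+u^2/2$. Choose a quadratic $\hat p(u,t)$, depending linearly on $p$, with $\hat p(u,\psi(u))=p(u)$. Define

$$\ell_p(v(u,t))=(t-\psi(u)-\rho\hat p(u,t))^2,\qquad\xi(u,t)=v(u,\psi(u)+\rho t),\qquad\chi=\rho^{-2}.$$

At $\xi(u,t)$, the expression being squared equals $\rho\,(t-p(u)+O(\rho))$. This proves (4.1). The expression changes sign between $t=0$ and $t=1$, so $\min_K\ell_p=0$.

Divide all $\ell_p$ by a suitable constant and multiply $\chi$ by it. Then $\ell_p(x)=g(c(p))-(c(p),x)$ with $c(p)\in[-1,1]^n$. Round $a$ and $p$ to finite $\rho$-nets. This preserves (4.1), since $m^2$ is Lipschitz.

Multiplying a decomposition of $\Delta$ by $\chi(a)$ gives (2.1) with error $C\varepsilon^{1/3}$ and ranks at most $N-1$. Apply Theorem 2.1, and decrease the exponent to absorb the constants. ❑

We use the following form of Farkas' lemma.

**(F4)** Let the sets $C_b$ be polytopes. Let an affine function $\Lambda$ be nonnegative on the nonempty set $\{\zeta\mid T_0(\zeta)=0,\ T_b(\zeta)\in C_b\ \forall b\}$. Then on $\{T_0=0\}$,
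$$\Lambda=\beta+\sum_b\ell_b\circ T_b,$$
where $\beta\ge0$ and each affine function $\ell_b$ is nonnegative on $C_b$.

**Proof of Theorem 1.1:** For each of the finitely many points $\xi(a)$, choose $z(a)$ satisfying (1.2). Replace $C_b$ by the convex hull of the points $T_b(\xi(a),z(a))$. This polytope lies in $C_b$.

The function $g(c(p))+\sqrt n\,\varepsilon-(c(p),x)$ is nonnegative on $Q$. Applying (F4) for each of the finitely many vectors $c(p)$, we obtain

$$\Delta(a,p)+\sqrt n\,\varepsilon=\beta(p)+\sum_{b=1}^r\ell_{b,p}\big(T_b(\xi(a),z(a))\big).$$

All terms are nonnegative. An affine function on $\mathbf R^{n-1}$ has $n$ coefficients, so each term has rank at most $n$. Lemma 4.1 completes the proof. ❑

**Corollary 4.2.** *For fixed $q\ge3$ and sufficiently small $\varepsilon$, every $\varepsilon$-accurate description of body (c) by linear matrix inequalities of order at most $q-1$, with auxiliary variables, contains at least $\varepsilon^{-\gamma}$ of them.*

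**Proof:** Such an inequality has width at most $q(q-1)/2\le n-1$. ❑

The dual problem of [9] expresses $g(c)$ as a convex minimization over infinitely many multipliers. Consider a finite substitute

$$G(c)=\inf_z\sum_{b=1}^r\varphi_b(T_b(c,z)).\tag{4.2}$$

Here the maps $T_b$ are affine, and the functions $\varphi_b:\mathbf R^{n-2}\to\mathbf R\cup\{+\infty\}$ are convex.

**Theorem 4.3.** *Let $K$ be one of the bodies (a), (b), (c), and let $\varepsilon$ be sufficiently small. If $|G-g|\le\varepsilon$ on $[-1,1]^n$, then $r\ge\varepsilon^{-\gamma}$.*

**Proof:** For each vector $c(p)$, choose $z(p)$ within $\varepsilon$ of the infimum in (4.2). Put $\theta_b(p)=\varphi_b(T_b(c(p),z(p)))$. Let $C_b\subset\mathbf R^{n-1}$ be the convex hull of the points $(T_b(c(p),z(p)),\theta_b(p))$. It lies in the epigraph of $\varphi_b$.

Suppose that $c\in[-1,1]^n$ and $(T_b(c,z),\theta_b)\in C_b$ for all $b$. Then

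$$\sum_b\theta_b-(c,\xi(a))+\varepsilon\ge G(c)-g(c)+\varepsilon\ge0.$$

For each $a$, apply (F4) to the affine function on the left, counting the bounds on $c$ as $n$ interval constraints. At $(c(p),z(p),\theta(p))$, this function is within $3\varepsilon$ of $\Delta(a,p)$. We obtain $r+n+1$ nonnegative terms of rank at most $n$, and Lemma 4.1 applies. ❑

## 5. PENALTY FUNCTIONS

Finally, consider a reduction of (1.1) to the unconstrained concave problem

$$\tilde g(c)=\sup_{x,z}\{(c,x)-\Psi(x,z)\},\qquad\Psi(x,z)=\sum_{b=1}^r\varphi_b(T_b(x,z)).\tag{5.1}$$

The functions $\varphi_b$ are again convex functions of $n-2$ variables, and the maps $T_b$ are affine. The penalty $\Psi$ does not depend on $c$. Penalty constants of any size may be included in the $\varphi_b$.

**Theorem 5.1.** *Let $K$ be one of the bodies (a), (b), (c), and let $\varepsilon$ be sufficiently small. If $|\tilde g-g|\le\varepsilon$ on $[-1,1]^n$, then $r\ge\varepsilon^{-\gamma}$. In particular, no finite penalty (5.1) is exact for all these objectives.*

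**Proof:** Taking $c=0$ shows that $\Psi\ge-\varepsilon$ and that $\Psi$ is finite somewhere. Hence

$$\hat\Psi(x')=\inf_{x,z}\{\Psi(x,z)+\|x-x'\|_1\}$$

is a finite convex function. Its conjugate equals $\tilde g$ on $[-1,1]^n$ and $+\infty$ elsewhere. By biconjugation,

$$\hat\Psi(\xi(a))=\sup_{c\in[-1,1]^n}\{(c,\xi(a))-\tilde g(c)\}\le\varepsilon.$$

For each point $\xi(a)$, choose $(x(a),z(a))$ with $\Psi(x(a),z(a))+\|x(a)-\xi(a)\|_1\le2\varepsilon$. Then

$$|\Psi(x(a),z(a))|\le2\varepsilon,\qquad\|x(a)-\xi(a)\|_1\le3\varepsilon.$$

Put $\theta_b(a)=\varphi_b(T_b(x(a),z(a)))$. Let $C_b$ be the convex hull of the points $(T_b(x(a),z(a)),\theta_b(a))$. It lies in the epigraph of $\varphi_b$. Therefore the affine function

$$\sum_b\theta_b-(c(p),x)+g(c(p))+\varepsilon$$

is nonnegative whenever $(T_b(x,z),\theta_b)\in C_b$ for all $b$. At $(x(a),z(a),\theta(a))$, it is within $6\varepsilon$ of $\Delta(a,p)$. By (F4), these values form a sum of $r+1$ nonnegative functions of rank at most $n$. Lemma 4.1 gives the bound. ❑
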